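# How Far Can a Rule of Thumb Be Overrated?

Claude

*Autonomous unpublished manuscript*

*This paper asks how far the strength of a rule of thumb can exceed the value function when bucket brigade learning is not assumed to converge. For finite decision problems and a decreasing gain common to all rules, we bound the asymptotic excess of every rule that stays in use. The bound holds almost surely and depends only on how much the value function varies over each rule's domain. It is approached as the discount factor tends to one, in problems with auxiliary rules that are never overrated. If the value varies by $\delta$ on one of $n$ domains and is constant on each of the others, convergent learning overrates a rule in use by at most $\delta$, whereas the worst case for cycling is $(n-O(\log n))\delta/2$. (JEL C61, C63, D83)*

An agent who follows rules of thumb needs some way of judging them. In the model of Martin Lettau and Harald Uhlig (1999), henceforth LU, he attaches a strength to each rule and follows the strongest rule that applies. He then revises its strength with a version of John H. Holland's (1985) bucket brigade. Strengths thereby take the place of the value function. LU read a strength as a rough average of the values of the states in which the rule is used, note that this reading is not exact, and compute the strengths when learning converges to a strict ranking.

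An average cannot exceed its largest term, but a strength can. The agent then expects more from a rule than any behavior could deliver in any state where the rule applies. We ask how large this excess can be in the long run, whether or not learning settles.

Call the range of the value function over a rule's domain the rule's *spread*. Number $K$ rules so that their spreads satisfy $\delta_1\ge\dots\ge\delta_K$, and put

$$p_1=\delta_1,\qquad p_j=\frac{\delta_j+p_1+\dots+p_{j-1}}{j}.\tag{1}$$

Consider a rule $k$ that stays in use. If learning converges, its excess is at most $\sum_{j\ne k}\delta_j$ (Proposition 1). In general, its asymptotic excess is almost surely at most $\sum_{j\ne k}p_j$, whatever the discount factor and the transition probabilities (Theorem 1). Auxiliary rules that are never overrated need not be counted. Allowing for such rules, and letting the discount factor approach one, the bound is exact for every list of spreads (Theorem 2).

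The two bounds can be far apart, because every $p_j$ is at least $\delta_1/2$. A rule without any spread adds nothing to the first bound, but it adds at least half of the *largest* spread to the second. The reason is that in a steady state each rule's coarseness can inflate the others only once, while in a cycle the same coarse rule is used again and again. We also prove the good state bias conjecture of LU (Section IV, subsection B).

Overrating by coarse rules is a familiar concern in the literature on classifier systems (see Tim Kovacs, 2001). The closest quantitative results concern fixed points of state aggregation. John N. Tsitsiklis and Benjamin Van Roy (1996) bound the error by $\delta_1/(1-\beta)$, where $\beta$ is the discount factor, and Yuchao Li and Dimitri Bertsekas (2025) extend this bound to soft aggregation. Their bounds are two-sided and permit arbitrary weights on states. Van Roy (2006) shows that weighting by the invariant distribution improves the performance guarantees at fixed points. We exploit a pathwise counterpart of that weighting: the rule whose strength is passed back today is, up to a vanishing error, the one that is charged tomorrow.

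Without convergence, Geoffrey J. Gordon (2001) and Shangtong Zhang et al. (2023) confine the related SARSA algorithm to a bounded region. Philippe Jehiel and Aviman Satpathy (2026) and Satpathy (2026) exhibit cycles for logit learners with coarse categories. That cycles occur is therefore known. To our knowledge, the exact worst case that they can produce, and its distance from all fixed points, are new.

Three devices in the proofs are borrowed. Controlling sums of coordinates in order to control the largest one is familiar from cup games (Paul F. Dietz and Daniel D. Sleator, 1987). Our examples keep time with an oscillator of the kind studied by Leon Glass and Joel S. Pasternack (1978). Their utilities are built from a prescribed value function, as in the reward shaping of Andrew Y. Ng et al. (1999).

## I. A Single Coarse Rule

We begin with an informal example, which is made rigorous in Corollary 1. Good states have value $0$ and bad states have value $-\delta$. Rule 1 applies in states of both kinds, while rules $2,\dots,K$ apply only in good states. All of them prescribe optimal actions, and $\beta$ is close to one.

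Suppose a rule of strength $z$ leads from $s$ to $s'$, where a rule of strength $z'$ takes over. The bucket brigade corrects $z$ in proportion to

$$\beta[z'-v(s')]-[z-v(s)].$$

When two rules alternate, strength therefore flows between them until both overstate their states by the same amount. Their total is almost unchanged. This gives three possibilities.

1. If rule 1 alternates with rule $j$ while rule 1 is in *good* states, their strengths become equal.
2. If they alternate while rule 1 is in *bad* states, rule $j$ ends up $\delta$ above rule 1.
3. If rule 1 follows itself in good states, its strength goes to zero.

Now let rule 1 visit rules $2,\dots,K$ in the first manner, return in the second manner, and be reset in the third. It picks up strength on the way out and hands it back at a premium. Repeating this tour leads to the cycle in Table 1.

**Table 1—The Limit Cycle for $K=4$ and $\delta=2$**

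| After | $z_1$ | $z_2$ | $z_3$ | $z_4$ |
|---|---|---|---|---|
| the reset | 0 | 2 | 3 | 4 |
| meeting rule 2 in good states | 1 | 1 | 3 | 4 |
| meeting rule 3 in good states | 2 | 1 | 2 | 4 |
| meeting rule 4 in good states | 3 | 1 | 2 | 3 |
| meeting rule 4 in bad states | 2 | 1 | 2 | 4 |
| meeting rule 3 in bad states | 1 | 1 | 3 | 4 |
| meeting rule 2 in bad states | 0 | 2 | 3 | 4 |

The last rule reaches the strength $K\delta/2$, although no state is worth more than zero. The tour has to be slow relative to learning. Since the gain decreases, no exogenous finite Markov chain can time it. We will let the changing ranking of a few further rules do so.

## II. Decision-Making and Learning

There are finitely many states $s$ and actions $a$, utilities $u(s,a)$, transition probabilities $\pi_{s,a}$, and a discount factor $0<\beta<1$. Transition probabilities may be zero unless stated otherwise. The value function solves

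$$v(s)=\max_a\{u(s,a)+\beta E_{\pi_{s,a}}v(s')\}.\tag{2}$$

There are finitely many rules. Rule $k$ prescribes an action in each state of its domain $D_k$, and the domains cover all states. Let $z_{t,k}$ be the strength of rule $k$ at date $t$, and let

$$w_t(s)=\max\{z_{t,k}:s\in D_k\}.$$

In state $s_t$ the agent follows a rule $k_t$ that attains this maximum. Ties may be broken in any way that does not anticipate the future. He receives utility $u_t$, observes $s_{t+1}$, and updates only the rule just used:

$$z_{t+1,k_t}=z_{t,k_t}+\gamma_t\,[\,u_t+\beta w_t(s_{t+1})-z_{t,k_t}\,].\tag{3}$$

The gains $\gamma_t\in(0,1]$ are deterministic and nonincreasing, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^\alpha<\infty$ for some $\alpha\ge2$. This is equation (13) of LU. Strengths never exceed $\max\{\|z_0\|,\|u\|/(1-\beta)\}$ in absolute value, where $\|\cdot\|$ is the maximum norm.

Let $\bar v_k$ and $\underline v_k$ be the maximum and the minimum of $v$ on $D_k$. The *spread* of rule $k$ is $\delta_k=\bar v_k-\underline v_k$, and the rule is *exact* if $\delta_k=0$. Its *excess* is

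$$x_{t,k}=z_{t,k}-\bar v_k .$$

If an action leads to a state where rule $k$ is strongest, then (3) credits it with at least $\beta x_{t,k}$ more than (2) would.

On a given sample path, rule $k$ is *in use* if $\sum_t\gamma_t\mathbf 1\{k_t=k\}=\infty$, and *idle* otherwise. An idle rule may keep an arbitrary initial strength, so we bound only rules in use. A rule is *modest* if $\limsup_t (z_{t,k}-\underline v_k)\le0$. Asymptotically, a modest rule overstates no state in its domain.

## III. Asymptotic Behavior

All proofs for this section are in the Appendix.

### A. Learning That Settles

The following benchmark covers the asymptotic attractors of LU as well as limits with tied strengths.

**PROPOSITION 1:** *Almost surely, if the strengths converge, every rule $k$ in use satisfies*

$$\lim_t x_{t,k}\le\sum_{j\ne k}\delta_j .$$

### B. Learning That Need Not Settle

**THEOREM 1:** *The following holds almost surely. Take any list of $K$ rules that contains every rule that is in use and not modest, for example the list of all rules. Number them so that $\delta_1\ge\dots\ge\delta_K$, and define $p_j$ by (1). Then every listed rule $k$ that is in use satisfies*

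$$\limsup_t x_{t,k}\le W_k:=\sum_{j\ne k}p_j .\tag{4}$$

*It also satisfies $\limsup_t x_{t,k}\le\delta_1(\beta+\beta^2+\dots+\beta^{K-1})$.*

The second inequality gives $\limsup_t[z_{t,k}-v(s)]\le\delta_1(1-\beta^K)/(1-\beta)$ on $D_k$. For overrating under (3), this is below the Tsitsiklis–Van Roy bound for every $\beta$, and it needs no convergence. The bound (4) does not involve $\beta$ at all.

Subtracting successive cases of (1) gives

$$p_{j+1}=p_j-\frac{\delta_j-\delta_{j+1}}{j+1}.\tag{5}$$

Hence the $p_j$ are nonincreasing and lie between $\delta_1/2$ and $\delta_1$. Equation (1) can then be written as

$$p_j-\sum_i(p_i-p_j)^+=\delta_j ,\tag{6}$$

so that $p_j>\delta_j$ exactly when $\delta_j<\delta_1$. Induction on $K$ also yields

$$\sum_{j=1}^Kp_j=(K+1)\sum_{j=1}^K\frac{\delta_j}{j(j+1)} .$$

### C. The Bound Is Exact

**THEOREM 2:** *Fix $\delta_1\ge\dots\ge\delta_K\ge0$, an index $k$, and $\varepsilon>0$. For every $\beta$ sufficiently close to one, there exist*

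- *a decision problem with strictly positive transition probabilities,*
- *$K$ rules with these spreads that prescribe only optimal actions,*
- *finitely many further exact rules, and*
- *initial strengths with $x_{0,1}=\dots=x_{0,K}=0$, and gains $\gamma_t=1/(t+t_0)$,*

*with the following property. With probability at least $1-\varepsilon$, the $K$ rules are in use, the further rules are never overrated and hence modest, and*

$$\limsup_t x_{t,k}\ge W_k-\varepsilon .$$

The number of further rules depends on $\varepsilon$ in general. With a single coarse rule it can be kept small, so that Theorem 1 is nearly exact even when every rule is counted.

**COROLLARY 1:** *Let $K\ge2$, $\delta_1=\delta$, and $\delta_2=\dots=\delta_K=0$. Then Theorem 2 holds for $k=K$, where $W_K=K\delta/2$, with $\lceil\log_2(2K-1)\rceil+1$ further rules. Consequently, among systems of $n$ rules of which one has spread $\delta$ and the others are exact, the worst asymptotic excess of a rule in use lies between $(n-O(\log n))\delta/2$ and $n\delta/2$. On convergent paths it is at most $\delta$.*

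## IV. Illustrations and Extensions

### A. Some Simple Cases

1. If all rules are exact, no rule in use is asymptotically overrated.
2. If all spreads equal $\delta$, then $p_j=\delta$. The bounds of Proposition 1 and (4) coincide at $(K-1)\delta$.
3. If $q$ rules have spread $\delta$ and the others are exact, each exact rule has $p_j=q\delta/(q+1)$. The first coarse rule thus does half of the damage.
4. Take $K=64$ in Corollary 1, so that there are 72 rules in all. In the problem constructed below, the entire value function lies in $[-\delta,0]$. No limit of learning has a rule in use with strength above $\delta$. Yet one strength returns forever to about $32\delta$.

### B. The Good State Bias

Conjecture 1 of LU says that a second rule cannot beat an everywhere applicable optimal rule if it is active only in the worst states. LU prove it for two states. The comparison across a cut that drives our proofs settles it for any number of states and rules.

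We use one fact from LU (Theorem 1 and equation (19)). Let all transition probabilities be positive. At an asymptotic attractor the strengths are distinct. Write $z(s)$ for the strength of the winning rule, and let $(s,s')$ be a stationary transition under the learned decision function. Then $u+\beta z(s')-z(s)$ has mean zero conditional on each active rule.

**PROPOSITION 2:** *Let all transition probabilities be positive, and let rule 1 prescribe an optimal action in every state. At an asymptotic attractor, let rule 1 win on the set $B$ and other rules on its complement $A$, both nonempty. Then $\min_B v<\max_A v$.*

**PROOF:**
Suppose instead that $v\le c$ on $A$ and $v\ge c$ on $B$. Put $e=z-v$, $\kappa=z_1-c$, and $\phi=e-\kappa$, and let primes denote evaluation at $s'$. Rule 1 is the weakest active rule, so $\phi>0$ on $A$ and $\phi\le0$ on $B$. By (2) and the fact above,

$$E[\mathbf 1_A(\beta e'-e)]\ge0,\qquad E[\mathbf 1_B(\beta e'-e)]=0 .$$

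By stationarity,

$$E[\mathbf 1_A(\beta\phi'-\phi)]\le-(1-\beta)E\phi^+<0,\qquad E[\mathbf 1_B(\beta\phi'-\phi)]\ge(1-\beta)E\phi^-\ge0 .$$

Since $\beta e'-e=\beta\phi'-\phi-(1-\beta)\kappa$, the relations for $A$ force $\kappa<0$ and those for $B$ force $\kappa\ge0$. This is a contradiction. ∎

## V. Conclusion

Bucket brigade learning limits how far a rule in use can be overrated, however patient the agent is and whether or not his ranking settles. The limit is governed by the numbers $p_j$ rather than by the spreads themselves. Studying attractors alone can therefore understate overrating by a factor proportional to the number of rules.

Our bounds are one-sided, and the proof uses a gain that is common to all rules. We have not determined the exact worst case for a fixed discount factor. The problems that attain the bound are built for the purpose, and how much overrating occurs in calibrated models remains an open question.

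## APPENDIX

### A. Upper Bounds

Let $A$ be a set of rules, $c\ge0$, and $\eta>0$. Call date $t$ *separated* for $(A,c,\eta)$ if

$$x_{t,k}\ge c+\eta\ \text{ for all }k\in A,\qquad \beta(x_{t,j}+\delta_j)\le c\ \text{ for all }j\notin A\text{ in use}.$$

**LEMMA 1:** *Almost surely, the following holds for all $(A,c,\eta)$ and $\varepsilon>0$, with $\kappa=(1-\beta)\eta/3$. If $t_1$ is large enough and all dates $t_1\le t<t_2$ are separated, then*

$$\sum_{k\in A}(x_{t_2,k}-x_{t_1,k})\le\varepsilon-\kappa\sum_{t=t_1}^{t_2-1}\gamma_t\mathbf 1\{k_t\in A\}.$$

**PROOF:**
Let $C$ denote a sufficiently large constant. Put $I_t=\mathbf 1\{k_t\in A\}$ and

$$e_t=w_t(s_t)-v(s_t),\qquad \xi_t=\beta\,[v(s_{t+1})-E_tv(s_{t+1})],$$

where $E_t$ conditions on the history up to the choice of $k_t$. Note that $e_t\in[x_{t,k_t},\,x_{t,k_t}+\delta_{k_t}]$. Let $\Delta_t$ be the bracket in (3). By (2), $u_t\le v(s_t)-\beta E_tv(s_{t+1})$. Also $\|w_{t+1}-w_t\|\le C\gamma_t$. Hence

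$$\Delta_t\le\beta e_{t+1}-e_t+\xi_t+C\gamma_t .$$

Put $\psi_t=(\beta e_t-c)^+\in[0,C]$, and consider a separated date. If $k_t\in A$, then $e_t\ge c+\eta$, so

$$e_t-c-\psi_t=\min\{e_t-c,\,(1-\beta)e_t\}\ge3\kappa .$$

Since $\beta e_{t+1}\le\psi_{t+1}+c$, this gives $\beta e_{t+1}-e_t\le\psi_{t+1}-\psi_t-3\kappa$. If $k_t\notin A$ is in use, then $\psi_t=0$ and $\psi_{t+1}-\psi_t\ge0$. Once $C\gamma_t\le\kappa$, we therefore have in all cases

$$I_t\Delta_t\le(\psi_{t+1}-\psi_t)+C\,\mathbf 1\{k_t\text{ idle}\}+I_t(\xi_t-\kappa)-\kappa I_t .\tag{A1}$$

Multiply (A1) by $\gamma_t$ and sum over $t_1\le t<t_2$. The left side becomes the change in $\sum_{k\in A}x_{t,k}$. By summation by parts, the first term on the right contributes at most $C\gamma_{t_1}$. The second contributes a tail of a convergent series.

For the third term, put $\lambda=2\kappa/(C^2\gamma_{t_1})$. As $|\xi_t|\le C$, Hoeffding's lemma shows that $\exp\{\lambda\sum_{t=t_1}^{t_2-1}\gamma_tI_t(\xi_t-\kappa)\}$ is a supermartingale in $t_2$. The probability that the sum ever exceeds $\varepsilon/2$ is thus at most $\exp\{-\kappa\varepsilon/(C^2\gamma_{t_1})\}$. This is summable over $t_1$, because $\sum_t\gamma_t^\alpha<\infty$. Apply the Borel–Cantelli lemma for each $A$ and all rational $\kappa$ and $\varepsilon$. Other values follow by monotonicity, and the exceptional set does not depend on $c$. ∎

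**PROOF OF PROPOSITION 1:**
Let $x$ be the limit of $x_t$. Suppose some $c\in(0,x_k)$ lies in none of the intervals $[x_j,x_j+\delta_j]$ of the rules in use. Let $A$ consist of the rules in use with $x_j>c$, so that $k\in A$. All late dates are separated for $(A,c,\eta)$ if $\eta$ is small. Lemma 1 then drives $\sum_{j\in A}x_{t,j}$ to $-\infty$, which is impossible. So the intervals of the rules $j\ne k$ cover $(0,x_k)$. ∎

For a function $f$ on the subsets of $\{1,\dots,K\}$ with $f(\emptyset)=0$, write $m(k,A)=f(A)-f(A\setminus\{k\})$.

**LEMMA 2:** *Take a list as in Theorem 1. Suppose that, for all $A$, all $k\in A$, and all listed $j\notin A$,*

$$m(k,A)\ge0,\qquad m(k,A)\ge\beta\,[m(j,A\cup\{j\})+\delta_j].\tag{A2}$$

*On every path where Lemma 1 holds, each listed rule $k$ in use satisfies $\limsup_tx_{t,k}\le f(\{k\})$.*

**PROOF:**
Fix $\theta>0$ and add $\theta\sum_{i=1}^{|A|}(K+1-i)$ to $f(A)$. Then both inequalities in (A2) hold with slack at least $\theta$. It suffices to prove the claim for this new $f$, since $\theta$ is arbitrary.

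Let $U$ be the set of listed rules in use. For $A\subseteq U$ put

$$Y_t(A)=\sum_{k\in A}x_{t,k}-f(A),\qquad \bar Y=\limsup_t\max_{A\subseteq U}Y_t(A).$$

We show that $\bar Y\le0$. Suppose $\bar Y>0$, and put $\varepsilon=\theta/12$. At all late dates, every $Y_t(A)$ is at most $\bar Y+\varepsilon$.

Fix a nonempty $A\subseteq U$, and let $\mu=\min_{k\in A}m(k,A)\ge\theta$. Consider a late date with $Y_t(A)\ge\bar Y-3\varepsilon$. Comparing $A$ with $A\setminus\{k\}$ and with $A\cup\{j\}$ gives

$$x_{t,k}\ge m(k,A)-4\varepsilon\ge\mu-\theta/3\qquad(k\in A),$$

$$\beta(x_{t,j}+\delta_j)\le\beta[m(j,A\cup\{j\})+\delta_j]+4\varepsilon\le\mu-2\theta/3\qquad(j\in U\setminus A).$$

Unlisted rules in use are modest, so they too eventually satisfy $\beta(x_{t,j}+\delta_j)\le\mu-2\theta/3$. The date is therefore separated for $(A,\,\mu-2\theta/3,\,\theta/3)$.

The rules in $A$ are in use, so by Lemma 1 the process $Y_t(A)$ falls below $\bar Y-3\varepsilon$ at arbitrarily late dates. Whenever it subsequently returns to that level, it overshoots by at most $\varepsilon$, because the gain is small. By Lemma 1, it then rises by at most a further $\varepsilon$ before falling below the level again. Hence $\limsup_tY_t(A)\le\bar Y-\varepsilon$ for every nonempty $A$. As $Y_t(\emptyset)=0$, this contradicts $\bar Y>0$. ∎

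**PROOF OF THEOREM 1:**
Take

$$f(A)=\sum_{k\in A}W_k-\sum_{i,k\in A,\ i<k}\min\{p_i,p_k\}.$$

Then $f(\{k\})=W_k$, and

$$m(k,A)=W_k-\sum_{i\in A\setminus\{k\}}\min\{p_i,p_k\}\ge0 .$$

For $k\in A$ and $j\notin A$, use $W_k-W_j=p_j-p_k$ and then (6) to obtain

$$m(k,A)-m(j,A\cup\{j\})=p_j+\sum_{i\in A}\big[\min\{p_i,p_j\}-\min\{p_i,p_k\}\big]\ge p_j-\sum_i(p_i-p_j)^+=\delta_j .$$

So (A2) holds for every $\beta$, and Lemma 2 gives (4).

For the second bound, take $f(A)=\ell_1+\dots+\ell_{|A|}$, where $\ell_K=0$ and $\ell_i=\beta(\ell_{i+1}+\delta_1)$. This also satisfies (A2). ∎

### B. Schedules

We first study two idealized operations on $x\in\mathbb R^K$.

- The *reset* $R_i$ sets $x_i=0$.
- The *contact* $C_{ij}$, for $i\ne j$, preserves $x_i+x_j$ and makes $x_i-x_j=\delta_j$.

Other coordinates are unchanged. Both operations are affine, idempotent, and nonexpansive in the maximum norm. A *schedule* is a finite sequence of operations, which we identify with their composition.

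**LEMMA 3:** *For every $k$ and $\varepsilon>0$, some schedule takes $0$ to a point with $x_k\ge W_k-\varepsilon$.*

**PROOF:**
Call a map *attainable* if it is a pointwise limit of schedules. Since schedules are affine, compositions and pointwise limits of attainable maps are attainable. Write $\mu_n$ for the mean of $x_1,\dots,x_n$. Put $H_1=L_1=0$ and

$$H_n=H_{n-1}+\frac{L_{n-1}+\delta_n}{n},\qquad L_n=L_{n-1}+\frac{H_{n-1}+\delta_1}{n}.$$

Adding these equations and using (1) gives, by induction,

$$H_n+L_n+\delta_1=p_1+\dots+p_n .\tag{A3}$$

We construct attainable maps $\mathrm{Up}_n$ and $\mathrm{Down}_n$ that change only the first $n$ coordinates, preserve $\mu_n$, and make each of these coordinates an affine function of $\mu_n$. They yield $x_1=\mu_n+H_n$ and $x_1=\mu_n-L_n$, respectively. For $n=1$, both are the identity.

For $n\ge2$, let $y=x_n-\mu_{n-1}$. Applying $\mathrm{Up}_{n-1}$ and then $C_{n1}$ preserves $\mu_n$ and replaces $y$ by

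$$y+\frac{n}{2(n-1)}\,(H_{n-1}+\delta_1-y).$$

The iterates of this pair therefore converge to an attainable map $\mathrm{Raise}_n$, after which $y=H_{n-1}+\delta_1$. In the same way, iterating $\mathrm{Down}_{n-1}$ and $C_{1n}$ gives an attainable map $\mathrm{Lower}_n$, after which $y=-(L_{n-1}+\delta_n)$.

Since $\mu_{n-1}=\mu_n-y/n$, we can take $\mathrm{Up}_n$ to be $\mathrm{Lower}_n$ followed by $\mathrm{Up}_{n-1}$. Likewise, $\mathrm{Down}_n$ is $\mathrm{Raise}_n$ followed by $\mathrm{Down}_{n-1}$. This completes the construction.

Now iterate $\mathrm{Down}_K$ and $R_1$. Each iteration replaces $\mu_K$ by $\mu_K+(L_K-\mu_K)/K$, so $\mu_K=L_K$ in the limit. Next apply $\mathrm{Lower}_K,\dots,\mathrm{Lower}_{k+1}$ in this order. This gives $\mu_k=L_K+H_K-H_k$. If $k=1$, this equals $W_1$ by (A3). If $k\ge2$, apply $\mathrm{Raise}_k$ to obtain

$$x_k=\mu_k+\frac{k-1}{k}(H_{k-1}+\delta_1)=L_K+H_K+\delta_1-\frac{H_{k-1}+L_{k-1}+\delta_1+\delta_k}{k}=W_k ,$$

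by (A3) and (1). Approximate the resulting attainable map by a schedule. ∎

### C. Running a Schedule

**LEMMA 4:** *Let a schedule have at most $2^N$ operations, where $N\ge2$, and let it involve each of the rules $1,\dots,K$. Suppose it is a contraction in the maximum norm, with modulus $\lambda<1$ and fixed point $x^*$. Let $0<\varepsilon<1$. Then the conclusion of Theorem 2 holds with $N+1$ further rules and with its last inequality replaced by $\liminf_t\|x_t-x^*\|\le\varepsilon$, where $x_t=(x_{t,1},\dots,x_{t,K})$.*

**PROOF:**
The construction has parameters $\Lambda\ge1$, $\beta$, $\rho$, $M$, $\zeta$, and $t_0$, which will be chosen in this order.

*Step 1: The decision problem.* Arrange the words $\omega\in\{-1,1\}^N$ in a cyclic Gray code, so that each word differs from its successor in a single bit $i(\omega)$. Successive words flip different bits, since $N\ge2$. Assign the operations of the schedule to the words in order, padding with the identity. Call the operation assigned to $\omega$ by $O_\omega$. Define

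$$\tau_0(\omega)=0,\qquad \tau_i(\omega)=\begin{cases}-\omega_i&\text{if }i=i(\omega),\\ 3\omega_i&\text{for the other }i\ge1.\end{cases}$$

The further rules are *clock rules* $c_0,\dots,c_N$. Play proceeds in *rounds*, and a state records the position in the round and the bits read so far. A round has three parts.

1. For $i=1,\dots,N$ there is a state in which only $c_0$ and $c_i$ apply. They prescribe different actions. The bit $\omega_i$ is recorded as $1$ if $c_i$ is followed and as $-1$ otherwise.
2. For $i=0,\dots,N$ there is a run of $\lceil M/(1-\beta)\rceil$ states in which only $c_i$ applies. Its action carries the *toll* $(1-\beta)(4-\tau_i(\omega))>0$.
3. If $O_\omega=R_i$, there is a run of $\lceil M\Lambda/(1-\beta)\rceil$ *good* states in which only rule $i$ applies. If $O_\omega=C_{ij}$, there are $\lceil M\Lambda/2\rceil$ pairs of states. Each pair consists of a good state in which only rule $i$ applies, followed by a *bad* state in which only rule $j$ applies.

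Give each rule $1,\dots,K$ one more good state and one more bad state, both leading to the start of a round. Every state has two actions. In part 1 both are free of tolls. Elsewhere the two have the same successor and at least one is free of tolls, and rules $1,\dots,K$ prescribe a toll-free action. At each date, independently and with probability $\zeta$, a *jump* replaces the successor by a uniformly drawn state. All transition probabilities are thus positive.

Let $V=-\delta_j$ in the bad states of rule $j$, and $V=0$ in all other states. Define

$$u(s,a)=V(s)-\beta E_{\pi_{s,a}}V(s')-\text{toll}.$$

Then $v=V$ by (2). Rules $1,\dots,K$ are optimal and have the required spreads, the clock rules are exact, and every $\bar v_k$ is zero. Start at the beginning of a round with $x_0=0$, $z_{0,c_0}=-4$, and $z_{0,c_i}=-4+2\omega_i$, where $\omega$ is the first word. All strengths are bounded independently of $M$, $\zeta$, and $t_0$.

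*Step 2: The motion over a round.* A round lasts from one visit to the starting state to the next, and it is *clean* if it contains no jump. Let $n$ bound the length of a clean round, and hence the time to reach the starting state from anywhere without a jump. Number the clean rounds by $r$. If round $r$ begins at date $t$, assign it the *duration* $h_r=M\gamma_t$.

In a step from $s$ to $s'$ without a jump, the bracket in (3) equals

$$\beta[w_t(s')-V(s')]-[w_t(s)-V(s)]-\text{toll},$$

up to an error of at most $\zeta\delta_1$. Sum this over a clean round in which $\omega$ is read. The changes in the strengths are

$$\Delta z_{c_i}=h_r\,[\tau_i(\omega)-4-z_{c_i}]+\text{error},\tag{A4}$$

$$\Delta x=h_r\Lambda\,[O_\omega(x)-x]+h_r\Lambda(1-\beta)\,b+\text{error},\tag{A5}$$

where $\|b\|\le\|x\|+\delta_1$. The errors have three sources. Part 1, the last step of each run, and rounding contribute $O(\gamma_t)$. The term $\zeta\delta_1$ contributes $O(n\zeta\gamma_t)$. The movement of strengths and gains within the round contributes $O(n^2\gamma_t^2)$. The implied constants do not depend on $M$, $\zeta$, or $t_0$. So the errors are an arbitrarily small multiple of $h_r$ if $M$ is large, then $\zeta$ small, and then $t_0$ large.

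Next consider unclean rounds. Let $J_t$ indicate a jump at date $t$. If $t_0$ is large, Kolmogorov's maximal inequality gives an event of probability at least $1-\varepsilon$ on which $|\sum\gamma_t(J_t-\zeta)|\le\zeta$ over every interval of dates. We work on this event.

Take any sequence of consecutive rounds, and let $\Gamma_c$ and $\Gamma_u$ be the total gains in its clean and unclean rounds. Every date of an unclean round lies within $n$ dates of a jump in that round. For $t_0\ge n$, it follows that

$$\Gamma_u\le6n\zeta(\Gamma_u+\Gamma_c+1),$$

and hence $\Gamma_u\le12n\zeta(\Gamma_c+1)$ if $12n\zeta\le1$. Moreover, $\Gamma_c\le(n/M)\sum h_r$. Thus the total duration is infinite, and unclean rounds have an arbitrarily small effect over any stretch of bounded duration.

Given $\rho>0$, we can therefore choose $M$, $\zeta$, and $t_0$ so that the following hold.

- Equations (A4) and (A5) describe the change from the start of one clean round to the start of the next.
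- Their errors sum in norm to at most $\rho$ over any stretch of duration at most 2.
- Each $h_r$ is at most $\rho$.
- No strength moves by more than $\rho$ before the first clean round, or between the starts of successive clean rounds.

*Step 3: The clock.* Put $y_i=z_{c_i}-z_{c_0}$. Bit $i$ is read as the sign of $y_i$ whenever $|y_i|>2\rho$ at the start of a clean round. By (A4), $\Delta y=h_r[\tau(\omega)-y]$, up to errors that sum to at most $2\rho$ over a duration of 2. In this step, $O(\rho)$ has an absolute constant and $\rho$ is small.

Say that *phase $\omega$ can open* if

- $\|y\|\le4$ and all clock strengths are at most $-1/2$,
- $\omega_jy_j\ge5\rho$ for the bit $j$ that distinguishes $\omega$ from its predecessor, and
- $\omega_jy_j\ge1$ for all other bits.

The first phase can open at the first clean round. Suppose phase $\omega$ opens, let $i=i(\omega)$, and let $\omega'$ be the next word. Then $\omega_iy_i\in[1,4]$.

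Until $\omega_iy_i\le2\rho$, the word read is $\omega$. This is because each other $\omega_jy_j$ drifts toward 3 and so stays above $2\rho$. During this *main stretch*, $y$ follows the solution of $\dot y=\tau(\omega)-y$ to within $O(\rho)$. Since $\omega_iy_i$ drifts toward $-1$, the stretch has a duration between $\ln2-O(\rho)$ and $\ln5+O(\rho)$. At its end,

$$\omega_jy_j\ge\tfrac32-O(\rho)\ \ (j\ne i),\qquad\|y\|\le\tfrac72+O(\rho).$$

By (A4), the clock strengths drift toward targets of at most $-1$. They stay below $-\frac12+O(\rho)$ and end below $-\frac34+O(\rho)$.

Thereafter the word read is $\omega$ or $\omega'$. Under either word, $\omega'_iy_i$ drifts upward at a speed of at least $1/2$ while it is near zero. After a further duration $O(\rho)$, it reaches $5\rho$, and the other coordinates have moved by only $O(\rho)$. Phase $\omega'$ can then open.

By induction, the phases follow the Gray code forever, and the clock strengths are always negative. So the clock rules are never overrated. In every cycle, each of the rules $1,\dots,K$ is followed in every clean round of some main stretch, so these rules are in use.

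*Step 4: The schedule.* Let $B$ exceed by $\|x^*\|+2$ the largest norm of the points through which the schedule takes $x^*$. Suppose for now that $\|x\|\le B$, and take $\rho\le1/\Lambda$.

The map $x\mapsto x+h_r\Lambda[O_\omega(x)-x]$ is nonexpansive, so the remaining terms in (A5) accumulate at most additively. Since $O_\omega$ is affine and idempotent, this map leaves $O_\omega(x)$ unchanged and shrinks $x-O_\omega(x)$ by the factor $1-h_r\Lambda$. The main stretch has a duration between $1/2$ and $2$, and the rest of the phase has duration $O(\rho)$. Hence a phase takes $x$ to within

$$C\,[\,e^{-\Lambda/2}+\Lambda(1-\beta)+\Lambda\rho\,]\tag{A6}$$

of $O_\omega(x)$, where $C$ depends only on $B$ and $\delta_1$. Throughout the phase, the strengths stay within the same distance of the segment from $x$ to $O_\omega(x)$.

Choose $\Lambda$ large, then any $\beta$ close enough to one, and then $\rho$ small, so that (A6) is less than $(1-\lambda)\varepsilon/2^N$. Let $d_l$ be the distance from $x^*$ at the start of cycle $l$. Then

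$$d_{l+1}\le\lambda d_l+(1-\lambda)\varepsilon,\qquad d_0\le\|x^*\|+\rho .$$

By induction, $d_l\le\|x^*\|+1$. Within a cycle, the strengths stay less than $\|x^*\|+2$ away from the polygon traced by $x^*$. So they never reach the bound $B$, which justifies the supposition above. Finally, $\limsup_ld_l\le\varepsilon$. ∎

**PROOF OF THEOREM 2:**
We may assume $\varepsilon<1$. Take the schedule of Lemma 3 for $\varepsilon/2$, and precede it by $R_1,\dots,R_K$. The result is a constant map, whose fixed point has $x_k^*\ge W_k-\varepsilon/2$. Apply Lemma 4 with $\varepsilon/2$. ∎

**PROOF OF COROLLARY 1:**
Use the $2K-1$ operations

$$R_1,\quad C_{12},\dots,C_{1K},\quad C_{K1},\dots,C_{21}.$$

Start from $x_1^*=0$ and $x_j^*=j\delta/2$ for $j\ge2$. The contact $C_{1j}$ leaves $x_1=x_j=(j-1)\delta/2$. On the way back, $C_{j1}$ finds both coordinates at this level and leaves $x_j=j\delta/2$ and $x_1=(j-2)\delta/2$. So $x^*$ is a fixed point.

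Now take two starting points at distance at most one. After $R_1$, their first coordinates agree. After $C_{1j}$, their coordinates $1$ and $j$ differ by at most $1-2^{-(j-1)}$. The remaining operations are nonexpansive, so the schedule is a contraction with modulus $1-2^{-(K-1)}$. Lemma 4 applies for any $N\ge\log_2(2K-1)$.

For a system of $n$ rules, take $K=n-\lceil\log_22n\rceil-1$ and $N=\lceil\log_22n\rceil$. This gives the lower bound. The upper bounds follow from Theorem 1 and Proposition 1. ∎
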